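# Sampling Schrödinger Bridges in Polynomial Time: A Fixed-Point Framework for Log-Concave Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger bridge, or entropic optimal transport plan, is a standard way to couple two distributions in generative modeling. Existing guarantees for computing it either count exact Sinkhorn iterations, each of which is a high-dimensional integral of the previous one, or grow exponentially with the dimension. We give a polynomial-time sampler for strongly log-concave and log-smooth marginals, accessed through the gradients of their log-densities. For condition number $\kappa$ and normalized regularization $\varepsilon\le1$, it reaches total variation error $\delta$ in dimension $d$ at cost
$$\big(2\kappa d\log(2/\delta)/\varepsilon\big)^{O(\sqrt\kappa\,\log(2\kappa/\varepsilon))}.$$
For every fixed $\kappa$ and $\varepsilon$, this is polynomial in $d$ and $\log(1/\delta)$. The main step is an exact equation for the Gibbs chain of the bridge that does not involve the unknown Schrödinger potentials. The equation can be written as a contraction whose rate depends on neither $d$ nor $\varepsilon$. We solve it by multilevel Monte Carlo and remove the remaining bias with a subcritical branching process.

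## 1 Introduction

The Schrödinger bridge between distributions $\mu$ and $\nu$ is the process closest to Brownian motion, in relative entropy, that starts with law $\mu$ and ends with law $\nu$ [20]. The joint law of its endpoints is the entropic optimal transport plan [10]. Bridges are used to generate and translate data [11] and to sample unnormalized densities [5]. These applications are high-dimensional, and closed forms exist only in special cases such as Gaussian marginals [17].

One line of theory studies the Sinkhorn iteration, which converges exponentially under log-concavity assumptions [8, 9]. These results concern exact iterates. Each iterate is a function on $\mathbb R^d$, defined by integrating the previous one. A direct recursive implementation pays a polynomial factor in each of logarithmically many iterations, so it does not run in polynomial time.

A second line estimates the bridge from samples. Its bounds grow exponentially with the ambient or intrinsic dimension [14, 22, 25], or with the squared diameter of the supports divided by $\varepsilon$ [26]. That squared diameter is at least of order $d$ for isotropic marginals. Empirical risk minimization [4] requires a function class that approximates the potentials, and a way to optimize over it.

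Beigi et al. [3] ask which low-cost transports can be computed in time polynomial in the dimension. They treat Knothe–Rosenblatt transport from a product measure. For the bridge, the question has to our knowledge remained open even in the standard setting of log-concave sampling, where each marginal on its own is easy:

> *Can the Schrödinger bridge between two well-conditioned log-concave densities be sampled in time polynomial in the dimension?*

We show that it can, for every fixed regularization and at high accuracy. Our contributions are the following.

- **A closed equation.** We realize the Gibbs chain of the bridge on a Brownian path so that it satisfies an explicit equation involving only the marginal log-densities (Lemma 3.1). This yields a contraction with factor $1-\kappa^{-1/2}$ (Lemma 3.3).
- **The entropic map.** We evaluate the conditional mean of the bridge to error $\delta$ per coordinate with a number of gradient queries that is independent of $d$ and polynomial in $1/\delta$ (Theorem 4.1). The exponent grows only logarithmically in $1/\varepsilon$.
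- **High-accuracy sampling.** We sample the bridge, or its conditional law given any starting point, at cost polynomial in $d$ and $\log(1/\delta)$ (Theorem 4.2). No bound on third derivatives, warm start or learned model is assumed.

Several of the tools are established. We use Föllmer's process [13, 19], Peaceman–Rachford splitting [21], and a monotonicity argument of the kind used for forward–backward equations [24]. The recursive estimator follows the multilevel Picard method [2, 12], and the bias correction is a branching representation in the spirit of [15]. Our inner sampler is the proximal sampler [18]. Huang et al. [16] sampled strongly log-concave transition kernels by accept–reject steps with energy differences reconstructed from gradients, and Chen et al. [6] obtained high accuracy from unbiased estimates of such differences. Lemma C.2 uses these ideas.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm. The letter $C$ denotes a universal constant that may change between occurrences. An algorithm has *cost* $Q$ if it makes at most $Q$ gradient queries and performs at most $Q$ real operations in expectation. A scalar Gaussian or uniform draw counts as one operation.

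**The bridge and its potentials.** Let $\mu\propto e^{-U}$ and $\nu\propto e^{-V}$ on $\mathbb R^d$. The static bridge $\pi$ minimizes
$$\int\tfrac12|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)$$
over couplings of $\mu$ and $\nu$. The dynamic bridge joins $(X,Y)\sim\pi$ by a Brownian bridge of variance rate $\varepsilon$ [20], so it suffices to sample $\pi$.

For marginals with finite second moments there are potentials $\varphi,\psi$ such that [23]
$$\pi(dx,dy)=e^{(\langle x,y\rangle-\varphi(x)-\psi(y))/\varepsilon}\mu(dx)\nu(dy),\qquad
\varphi(x)=\varepsilon\log\int e^{(\langle x,y\rangle-\psi(y))/\varepsilon}\nu(dy),$$
and symmetrically for $\psi$. Under our assumptions these log-Laplace transforms are convex and finite almost everywhere, hence finite and smooth everywhere. As in [7], differentiation gives
$$\nabla\varphi(x)=\mathbb E_\pi[Y\mid X=x],\qquad \nabla^2\varphi(x)=\varepsilon^{-1}\mathrm{Cov}_\pi(Y\mid X=x),\tag{1}$$
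and symmetrically for $\psi$. The function $\nabla\varphi$ is the *entropic map*.

**The Gibbs chain.** Let $\mathcal S$ be the disjoint union of a source copy and a target copy of $\mathbb R^d$. On the source copy put $W=U$ and $f=U+\varphi/\varepsilon$. On the target copy put $W=V$ and $f=V+\psi/\varepsilon$. Subtract constants so that $W$ and $f$ vanish at both origins. The two conditional laws of $\pi$ form a single kernel
$$P(x,dy)\propto e^{\langle x,y\rangle/\varepsilon-f(y)}\,dy,$$
where $y$ ranges over the copy opposite to $x$. The *Gibbs chain* $(X_k)$ starts at a source point $X_0=x$ and moves according to $P$. We write $W_k=V$ for odd $k$ and $W_k=U$ for even $k$.

**Intuition for the framework.** A step from $X_{k-1}$ to $X_k$ needs the gradient of an unknown potential at $X_k$. By (1), that gradient is $\mathbb E[X_{k+1}\mid X_k]$. We can therefore take the whole chain as the unknown and eliminate the potentials. The terms coupling consecutive steps then telescope in the energy estimate, and convexity of $U$ and $V$ gives a contraction.

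**General Assumptions.** Let $r=\sqrt\kappa\ge1$ and $\varepsilon\in(0,1]$.

- **[A1]** $U,V\in C^2(\mathbb R^d)$ and $r^{-1}I\preceq\nabla^2U,\nabla^2V\preceq rI$.
- **[A2]** $\nabla U(0)=\nabla V(0)=0$.

Assumption [A2] amounts to knowing the two modes, since translating a marginal translates $\pi$. The scale in [A1] is a normalization. If both Hessians lie between $\alpha I$ and $\kappa\alpha I$, a dilation gives [A1] and replaces $\varepsilon$ by $\varepsilon\alpha\sqrt\kappa$. A further dilation reduces $\varepsilon>1$ to $\varepsilon=1$, with $r$ replaced by $r\varepsilon$.

Since the potentials are convex, every $P(x,\cdot)$ is $r^{-1}$-strongly log-concave. Then (1) and the Brascamp–Lieb inequality give
$$0\preceq\nabla^2\varphi,\nabla^2\psi\preceq (r/\varepsilon)I,\qquad r^{-1}I\preceq\nabla^2f\preceq(2r/\varepsilon^2)I.\tag{2}$$
Throughout, we write
$$p=r\log(2r/\varepsilon).$$

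## 3 General Framework of the Path-Space Fixed Point

This section derives the equation and states its two main properties. The proofs are in Appendix A.

Let $B$ be a standard Brownian motion in $\mathbb R^d$ with filtration $(\mathcal F_t)$. Define
$$\xi_k=B_k-B_{k-1},\qquad A_kZ=\int_{k-1}^k\mathbb E[Z\mid\mathcal F_t]\,dt .$$
Let $\lambda\in(0,1)$ solve $1-\lambda^2=\varepsilon\lambda$, and put $\sigma^2=1-\lambda^2$. Define the Gaussian chain $\zeta_0=x$, $\zeta_k=\lambda\zeta_{k-1}+\sigma\xi_k$, and the linear operator
$$(\mathcal Gv)_j=\sigma^2\sum_{k=1}^j\sum_{i\ge0}\lambda^{j-k}(-\lambda)^i\,A_kv_{k+i}.\tag{3}$$

**The closed form of the Gibbs chain.** For standard Gaussian marginals, $\zeta$ is the Gibbs chain. In general the difference is exactly an application of $\mathcal G$.

**Lemma 3.1.** *The Gibbs chain can be realized with each $X_k$ measurable with respect to $\mathcal F_k$, in such a way that*
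$$X=\zeta+\mathcal Gv^*,\qquad v^*_k=X_k-\nabla W_k(X_k).\tag{4}$$
*Moreover, $\sup_k\mathbb E|X_k|^2\le(2r/\varepsilon)^C(d+|x|^2)$.*

Put $\omega=1-\varepsilon/(8r)$. We work in the Hilbert space $\mathcal H$ of sequences $(v_k)_{k\ge1}$ such that $v_k$ is $\mathcal F_k$-measurable and
$$\|v\|^2=\sum_{k\ge1}\omega^k\,\mathbb E|v_k|^2<\infty .$$
We use the same norm for sequences that depend on additional randomness.

**Estimating the linear operator.** A *probe* at $(j,B)$ is a random triple $(\theta,l,B')$, drawn as follows.

1. Draw independent $I,I'$ with $\mathbb P(I=i)=\mathbb P(I'=i)=(1-\lambda)\lambda^i$ for $i\ge0$, and put $k=j-I'$.
2. If $k<1$, return $(0,j,B)$.
3. Otherwise draw $t$ uniformly from $[k-1,k]$. Let $B'$ follow $B$ until time $t$ and continue with fresh increments.
4. Return $(\Gamma(-1)^I,\ k+I,\ B')$, where $\Gamma=(1+\lambda)/(1-\lambda)$.

**Lemma 3.2.** *We have $\Gamma\le6/\varepsilon$. For $v\in\mathcal H$, let $\tilde v_j=\theta\,v_l(B')$, using a probe at $(j,B)$. Then $\mathbb E[\tilde v\mid B]=\mathcal Gv$ and $\|\tilde v\|\le\sqrt2\,\Gamma\|v\|$. If evaluating $v$ uses fresh auxiliary randomness, the same holds with $\mathcal G\,\mathbb E[v\mid B]$ in place of $\mathcal Gv$.*

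**Contraction of the fixed-point map.** Let $\mathrm{prox}_k=(\mathrm{id}+\nabla W_k)^{-1}$ and $(\mathcal Rz)_k=2\,\mathrm{prox}_k(z_k)-z_k$. With $z_k^*=X_k+\nabla W_k(X_k)$, equation (4) gives
$$z^*=2\zeta+(2\mathcal G-I)v^*,\qquad v^*=\mathcal Rz^*.\tag{5}$$

**Lemma 3.3.** *Each coordinate of $\mathcal R$ is $\frac{r-1}{r+1}$-Lipschitz, and $\|2\mathcal G-I\|\le1+1/r$ on $\mathcal H$.*

The product of the two constants is $1-1/r$. Thus $\varepsilon$ affects the variance of a probe, but it does not affect the contraction rate.

## 4 Implementation of the Framework

**Multilevel evaluation.** Algorithm 1 iterates (5). It writes the previous iterate as a sum of successive differences and spends fewer probes on the later, smaller ones.

> **Algorithm 1.** $\mathrm{Solve}(n,j,B)$, with $m=\lceil(600r/\varepsilon)^2\rceil$.
>
> 1. If $n=0$, return $0$.
> 2. For $\ell=1,\dots,n-1$, let $u_\ell$ be the average of $\theta\,[\mathrm{Solve}(\ell,l,B')-\mathrm{Solve}(\ell-1,l,B')]$ over $m^{n-\ell}$ independent probes at $(j,B)$.
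> 3. Set $z=2\zeta_j(B)+2\sum_\ell u_\ell-\mathrm{Solve}(n-1,j,B)$.
> 4. Starting from $y=0$, apply $y\leftarrow y-(\nabla W_j(y)+y-z)/(1+r)$ a total of $n+\lceil r\log(32r)\rceil$ times.
> 5. Return $2y-z$.
>
> Every recursive call uses fresh auxiliary randomness.

In the call $\mathrm{Solve}(n,1,B)$, the vector $y$ approximates $X_1$, whose mean is $\nabla\varphi(x)$. Appendix B proves the resulting guarantee.

**Theorem 4.1.** *Assume [A1]–[A2]. Given $x\in\mathbb R^d$ and $\delta\in(0,1)$, one can compute a random vector $\hat T$ with*
$$\mathbb E|\hat T-\nabla\varphi(x)|^2\le\delta^2(d+|x|^2)$$
*using $(2r/(\varepsilon\delta))^{Cp}$ gradient queries and, in expectation, $d$ times as many operations. The same holds for $\nabla\psi$.*

**Removing the bias.** We use Theorem 4.1 only to a moderate accuracy $\eta$. Integrating gradients along a segment gives a random estimate $\hat f(x)$ of $f(x)$. Its mean $f_0$ is within $\eta$ of $f$ and vanishes at both origins. Define
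$$P_0(x,dy)=Z_0(x)^{-1}e^{\langle x,y\rangle/\varepsilon-f_0(y)}dy,\qquad a=e^{f_0-f}-1 .$$
We can sample $P_0$ to high accuracy because $\hat f$ is unbiased for $f_0$. Since $P(x,dy)\propto(1+a(y))P_0(x,dy)$, rejection sampling then needs only a bounded unbiased estimate of $a$.

Let $o_x$ be the origin of the copy containing $x$, and define
$$s(x)=f_0(x)-W(x)-\log\frac{Z_0(x)}{Z_0(o_x)},\qquad g=e^s-1 .$$
The function $g$ has an estimate $\hat g$ that uses only $\hat f$, $P_0$ and $\nabla W$. As shown in Appendix C, the marginal constraints of $\pi$ become the quadratic equation
$$a(x)+P_0a(x)=P_0a(o_x)+b(x),\qquad b(x)=g(x)\big(1+P_0a(o_x)\big)-a(x)\,P_0a(x).\tag{6}$$
Algorithm 2 inverts the linear part by a random walk of fewer than $K$ steps. The quadratic terms are so small that it can evaluate them only occasionally.

> **Algorithm 2.** $\mathrm{Correct}(x)$.
>
> 1. Draw $k$ uniformly from $\{0,\dots,K-1\}$ and $\iota$ uniformly from $\{\pm1\}$.
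> 2. Run $k$ steps of $P_0$, from $x$ if $\iota=1$ and from $o_x$ otherwise. Call the endpoint $X$, and draw $G=\hat g(X)$.
> 3. With probability $7/8$, set $H=0$. Otherwise draw $Y\sim P_0(X,\cdot)$ and $Y'\sim P_0(o_X,\cdot)$, and set
> $$H=8\big[G\cdot\mathrm{Correct}(Y')-\mathrm{Correct}(X)\,\mathrm{Correct}(Y)\big].$$
> 4. Return $2K\iota(-1)^k(G+H)$.
>
> **Sampler.** Given $x_0$, draw $y\sim P_0(x_0,\cdot)$ and accept it with probability $(1+\mathrm{Correct}(y))/2$. Repeat until a draw is accepted.

The parameters, the subroutines and the proof of the next theorem are in Appendix C.

**Theorem 4.2.** *Assume [A1]–[A2], and let $\delta\in(0,1/2)$. Given any $x_0\in\mathbb R^d$, one can sample a law within total variation distance $\delta$ of $\pi(\cdot\mid X=x_0)$ at cost*
$$\left(\frac{2r\,(d+|x_0|)\log(2/\delta)}{\varepsilon}\right)^{Cp}.$$
*One can sample $\pi$ to the same accuracy at cost $(2rd\log(2/\delta)/\varepsilon)^{Cp}$.*

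The cost remains quasi-polynomial in $d$ when $\kappa$ is fixed and $\varepsilon$ is inverse-polynomial in $d$. Table 1 compares the available guarantees.

| Results | Access | Object | Complexity at fixed $\kappa,\varepsilon$ |
|---|---|---|---|
| [8, 9] | exact integration | Sinkhorn iterates | logarithmically many iterations; no running time |
| [14, 22, 25] | samples | cost or bridge | exponential in ambient or intrinsic dimension |
| [26] | samples | cost, map, density | exponential in squared diameter |
| Theorem 4.1 | gradients | entropic map | $\mathrm{poly}(1/\delta)$ queries, independent of $d$ |
| Theorem 4.2 | gradients | sample in total variation | $\mathrm{poly}(d,\log(1/\delta))$ |

*Table 1. The sample-based results use a different oracle and do not assume log-concavity.*

## 5 Conclusion and Limitation

For fixed condition number and regularization, Schrödinger bridges between strongly log-concave, log-smooth densities can be sampled in time polynomial in the dimension and in the logarithm of the inverse error. The proof rests on equation (4), which describes the Gibbs chain without its potentials.

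The result is a complexity bound, and its constants are too large for direct practical use. The exponent depends on $\kappa$ and on $\log(1/\varepsilon)$, so we do not obtain a running time polynomial in all parameters jointly. The contraction also uses convexity of both $U$ and $V$, and it does not cover multimodal marginals.

## Appendix A. Analysis of the Path-Space Fixed Point

Standard facts about strongly log-concave laws are collected in Lemma D.1.

**Lemma A.1.** *We have $|\nabla\varphi(0)|,|\nabla\psi(0)|\le2(r/\varepsilon)\sqrt{rd}$. For every source point $x$,*
$$\log\int\Big(\frac{dP(x,\cdot)}{d\nu}\Big)^2d\nu\le(2r/\varepsilon)^C(d+|x|^2).$$
*The same bound holds for target points, with $\mu$ in place of $\nu$.*

*Proof.* Under $\pi$ we have $\mathbb E|X|^2,\mathbb E|Y|^2\le rd$ and $\mathbb E\nabla\psi(Y)=\mathbb EX$. By (2),
$$|\nabla\psi(0)|\le|\mathbb EX|+(r/\varepsilon)\mathbb E|Y|\le2(r/\varepsilon)\sqrt{rd}.$$
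Put $t=(x-\nabla\psi(0))/\varepsilon$. By (2), the density $dP(x,\cdot)/d\nu$ is proportional to $e^{\langle t,y\rangle-h(y)}$ with $0\le h(y)\le r|y|^2/(2\varepsilon^2)$. Jensen's inequality, applied to the normalizing constant, bounds this density by
$$\exp\big(\langle t,y-\mathbb EY\rangle+r^2d/(2\varepsilon^2)\big).$$
Its second moment is therefore at most $\exp(2r|t|^2+r^2d/\varepsilon^2)$. The other claims follow by symmetry. ∎

The next lemma is a form of the martingale property of Föllmer's drift [13, 19].

**Lemma A.2.** *Let $F\in C^2$ be strongly convex with bounded Hessian, and let $\sigma>0$. There is an $\mathcal F_1$-measurable $Y$ with density proportional to $e^{-F}$ such that*
$$Y=\sigma B_1+A_1\big[Y-\sigma^2\nabla F(Y)\big].$$

*Proof.* Consider the process $Z$ obtained by drawing $Z_1$ with density proportional to $e^{-F}$ and joining $0$ to it by a Brownian bridge of variance rate $\sigma^2$. Given the path up to time $t<1$, with $Z_t=z$, the density of $Z_1$ is proportional to
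$$\exp\Big(-F(y)-\frac{t|y|^2-2\langle y,z\rangle}{2\sigma^2(1-t)}\Big).\tag{7}$$
Write $m_t(z)$ for its mean. In its own filtration, $Z$ solves
$$dZ_t=\frac{m_t(Z_t)-Z_t}{1-t}\,dt+\sigma\,dB_t .$$
The Jacobian of $m_t$ is the covariance of (7) divided by $\sigma^2(1-t)$. By strong convexity, the drift is therefore Lipschitz in $z$, uniformly on compact subintervals of $[0,1)$. The equation has a unique strong solution, which has the law just described. Let $Y$ be its limit at $t=1$.

Integration by parts in (7) gives $\sigma^2\,\mathbb E[\nabla F(Y)\mid\mathcal F_t]=(Z_t-t\,m_t(Z_t))/(1-t)$. Hence the drift equals $\mathbb E[Y-\sigma^2\nabla F(Y)\mid\mathcal F_t]$. Integrating over $[0,1]$ proves the claim. ∎

**Proof of Lemma 3.1.** Conditionally on $\mathcal F_{k-1}$, apply Lemma A.2 to the Brownian increments on $[k-1,k]$, with $F(y)=f(y)-\langle X_{k-1},y\rangle/\varepsilon$. The strong solution depends measurably on $X_{k-1}$, so this constructs an adapted Gibbs chain.

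We have $\mu P=\nu$ and $\nu P=\mu$. By data processing, for $k\ge1$ the relative entropy of the law of $X_k$ with respect to the corresponding marginal is at most $\mathrm{KL}(P(x,\cdot)\|\nu)$. By Jensen's inequality, this is at most the quantity in Lemma A.1. Talagrand's inequality then gives the moment bound.

By (1), the function $F$ used at step $k$ satisfies
$$\nabla F(X_k)=\varepsilon^{-1}\big(\mathbb E[X_{k+1}\mid\mathcal F_k]-X_{k-1}\big)+X_k-v_k^* .$$
Since $\sigma^2/\varepsilon=\lambda$ and $1-\sigma^2=\lambda^2$, Lemma A.2 reads
$$X_k=\sigma\xi_k+\lambda X_{k-1}+A_k\big[\lambda^2X_k-\lambda X_{k+1}+\sigma^2v_k^*\big].$$
With $\Delta_k=X_k-\lambda X_{k-1}$, this is
$$\Delta_k=\sigma\xi_k+A_k[\sigma^2v^*_k-\lambda\Delta_{k+1}].$$
For $l>k$ we have $A_kA_l=A_k$ and $A_k\xi_l=0$. Substitute the equation into itself repeatedly. The remainder tends to zero in $L^2$ by the moment bound, so
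$$\Delta_k=\sigma\xi_k+\sigma^2\sum_{i\ge0}(-\lambda)^iA_kv^*_{k+i}.$$
Multiplying by $\lambda^{j-k}$ and summing over $k\le j$ gives (4). ∎

**Proof of Lemma 3.2.** Since $\varepsilon\le1$, we have $\lambda\ge1/2$. Thus $1-\lambda=\varepsilon\lambda/(1+\lambda)\ge\varepsilon/3$, which gives $\Gamma\le6/\varepsilon$ and $1-\omega\le(1-\lambda)/2$.

Given $B,I,I'$ with $k\ge1$, the mean of $v_l(B')$ is $A_kv_{k+I}$. Since $\Gamma(1-\lambda)^2=\sigma^2$, averaging over $I$ and $I'$ gives (3).

For fixed $I$ and $I'$, the path $B'$ is Brownian, the map $j\mapsto l$ is injective, and $\omega^j\le\omega^{-I}\omega^l$. Therefore
$$\|\tilde v\|^2\le\Gamma^2\,\mathbb E[\omega^{-I}]\,\|v\|^2=\Gamma^2\frac{\omega(1-\lambda)}{\omega-\lambda}\|v\|^2\le2\Gamma^2\|v\|^2 .$$
The same computation applies with auxiliary randomness. It also shows that $\mathcal G$ is bounded on $\mathcal H$. ∎

**Proof of Lemma 3.3.** The Jacobian of $2\,\mathrm{prox}_k-\mathrm{id}$ is $(I-H)(I+H)^{-1}$, where $H$ is a Hessian of $W_k$. By [A1], its norm is at most $(r-1)/(r+1)$.

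Let $u=\mathcal Gv$, $u_0=0$ and $\Delta_k=u_k-\lambda u_{k-1}$. By (3) and $A_kA_{k+1}=A_k$,
$$\Delta_k=A_kh_k,\qquad\text{where } h_k=\sigma^2v_k-\lambda\Delta_{k+1}.$$
The operator $A_k$ is an average of orthogonal projections in $L^2$. It is therefore self-adjoint with $0\preceq A_k\preceq I$, and it fixes $u_{k-1}$. Consequently,
$$\mathbb E\langle u_k,h_k-\Delta_k\rangle=\mathbb E\langle A_kh_k+\lambda u_{k-1},(I-A_k)h_k\rangle\ge0 .$$
Expanding the definitions gives $h_k-\Delta_k=\sigma^2(v_k-u_k)-\lambda(u_{k+1}-u_{k-1})$. With $c_k=\mathbb E\langle u_k,u_{k+1}\rangle$, we obtain
$$\mathbb E\langle u_k,v_k-u_k\rangle\ge\varepsilon^{-1}(c_k-c_{k-1}).$$
Multiply by $\omega^k$ and sum. Since $c_0=0$, Cauchy–Schwarz gives
$$\langle u,v-u\rangle_{\mathcal H}\ge\frac{1-\omega}{\varepsilon}\sum_{k\ge1}\omega^kc_k\ge-\frac{\|u\|^2}{8r\sqrt\omega}\ge-\frac{\|u\|^2}{4r}.$$
Hence $\|u\|\le\frac43\|v\|$, and
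$$\|2u-v\|^2=\|v\|^2-4\langle u,v-u\rangle_{\mathcal H}\le(1+2/r)\|v\|^2\le(1+1/r)^2\|v\|^2.\qquad∎$$

## Appendix B. Implementing the Fixed Point with Multilevel Monte Carlo

**Proof of Theorem 4.1.** Let $\hat v^n_j=\mathrm{Solve}(n,j,B)$. This call reads $B$ only up to time $j$, so $\bar v^n=\mathbb E[\hat v^n\mid B]$ is adapted. Put
$$E_n=\|\hat v^n-v^*\|,\qquad D=(1+r)\|X\|,\qquad q=1-\frac1{2r}.$$
By [A1]–[A2], $\|v^*\|\le D$ and $\|z^*\|\le D$. By Lemma 3.1, $D^2\le(2r/\varepsilon)^C(d+|x|^2)$.

**Control the error of the iterates.** We prove $E_n\le Dq^n$ by induction. The case $n=0$ is immediate.

Let $\hat z$ be the sequence computed in Step 3 at level $n$, and let $\hat u$ be the corresponding sequence of sums $\sum_\ell u_\ell$. By Lemma 3.2 and telescoping, $\mathbb E[\hat u\mid B]=\mathcal G\bar v^{n-1}$. Subtracting (5) gives
$$\hat z-z^*=(2\mathcal G-I)(\bar v^{n-1}-v^*)-(\hat v^{n-1}-\bar v^{n-1})+2(\hat u-\mathcal G\bar v^{n-1}).$$

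The first term is a function of $B$, and the second has mean zero given $B$. They are therefore orthogonal. For the same reason,
$$E_{n-1}^2=\|\bar v^{n-1}-v^*\|^2+\|\hat v^{n-1}-\bar v^{n-1}\|^2.$$
By Lemma 3.3, the sum of the first two terms has norm at most $(1+1/r)E_{n-1}$.

Given $B$, the probes in each average are independent. By Lemma 3.2, the induction hypothesis and $q\ge1/2$, the third term has norm at most
$$3\Gamma\sum_{\ell=1}^{n-1}\frac{E_\ell+E_{\ell-1}}{m^{(n-\ell)/2}}
\le6\Gamma Dq^{n-1}\sum_{i\ge1}\Big(\frac2{\sqrt m}\Big)^i
\le\frac{24\Gamma}{\sqrt m}Dq^{n-1}\le\frac{Dq^{n-1}}{4r}.$$
Thus
$$\|\hat z-z^*\|\le\Big(1+\frac1r+\frac1{4r}\Big)Dq^{n-1},\qquad\|\hat z\|\le4D.\tag{8}$$

The update in Step 4 is a $(1-1/r)$-contraction with fixed point $\mathrm{prox}_j(z)$, and $|\mathrm{prox}_j(z)|\le|z|$. Hence
$$\|\hat v^n-\mathcal R\hat z\|\le2\cdot\frac{(1-1/r)^n}{32r}\cdot4D\le\frac{Dq^{n-1}}{4r}.$$
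Combining this with (8) and the Lipschitz bound on $\mathcal R$ gives
$$E_n\le\Big(1-\frac1r+\frac1{4r}+\frac1{4r}\Big)Dq^{n-1}=Dq^n.$$

**Control the error of the output.** In $\mathrm{Solve}(n,1,B)$ we have $y=(\hat z_1+\hat v_1^n)/2$, while $X_1=(z_1^*+v_1^*)/2$. The bounds above give $(\mathbb E|y-X_1|^2)^{1/2}\le3Dq^n$. The vector $X_1$ has mean $\nabla\varphi(x)$ and total variance at most $rd$.

Let $\hat T$ be the average of $y$ over $\lceil4r/\delta^2\rceil$ independent runs. Its root mean square error is at most $3Dq^n+\delta\sqrt d/2$. It suffices to take $n=\lceil Cr\log(2r/(\varepsilon\delta))\rceil$.

**Count the operations.** The number $N_n$ of calls in one run satisfies $N_0=1$ and
$$N_n\le1+N_{n-1}+\sum_{\ell=1}^{n-1}m^{n-\ell}(N_\ell+N_{\ell-1}).$$
Induction gives $N_n\le(4m)^n=(2r/(\varepsilon\delta))^{O(p)}$. Each call makes at most $n+\lceil r\log(32r)\rceil$ gradient queries.

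Paths are needed only at integer times and at splicing times. They can be generated on demand by Brownian bridge interpolation, with $B'$ sharing the stored past of $B$. The index $j$ of any call has mean at most $1+n/(1-\lambda)$. This gives the bound on operations. Exchanging $U$ and $V$ proves the claim for $\nabla\psi$. ∎

## Appendix C. Implementing the High-Accuracy Sampler

Fix the input $x_0$, a failure parameter $\beta\in(0,1/10)$ and an accuracy $\eta\in(0,1/100]$. Put
$$L=2r(d+|x_0|)\log(1/\beta)/\varepsilon,\qquad M=M(x)=(L+|x|)/\eta .$$
A Markov kernel on $\mathcal S$ is *simulable* if, on input $x$, an algorithm of cost $M^{Cp}$ samples it within total variation distance $M^C\beta$.

We analyze procedures that use these kernels exactly. By coupling, replacing each call by its simulation changes the output law by at most the sum of the simulation errors.

### C.1 The three subroutines

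**Lemma C.1.** *There is a simulable kernel $\hat f$ such that $|\hat f(x)-f(x)|\le\eta$ always, and $\hat f=0$ at both origins.*

*Proof.* Approximate $f(x)=\int_0^1\langle x,\nabla f(tx)\rangle\,dt$ by a Riemann sum with $M^C$ nodes. Evaluate each gradient by Theorem 4.1, at accuracy $M^{-C}$. By (2), the root mean square error can be made at most $\eta/2$. The median of $O(\log(1/\beta))$ repetitions is then within $\eta$ of $f(x)$ with probability at least $1-\beta$. Define $\hat f(x)$ to be this median on that event, and $f(x)$ otherwise. ∎

Set $f_0=\mathbb E\hat f$, and define $P_0,a,s,g$ as in Section 4. Then $|f_0-f|\le\eta$ and $|a|\le2\eta$. The density of $P_0(x,\cdot)$ with respect to $P(x,\cdot)$ lies in $[e^{-2\eta},e^{2\eta}]$.

The marginal constraints say that $e^{W(x)-f(x)}\int e^{\langle x,y\rangle/\varepsilon-f(y)}dy$ is constant on each copy. Substitute $e^{-f}=(1+a)e^{-f_0}$, and compare $x$ with $o_x$. This gives
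$$(1+a(x))(1+P_0a(x))=(1+P_0a(o_x))\,e^{s(x)}.\tag{9}$$
Expanding (9) proves (6). Each factor in parentheses lies in $[e^{-\eta},e^\eta]$, so $|s|\le3\eta$.

**Lemma C.2.** *The kernel $P_0$ is simulable. So is the constant kernel $\mu$.*

*Proof.* For $P_0$, subtract $\langle x,\cdot\rangle/\varepsilon$ from $f$, $f_0$ and $\hat f$, and call the results $F_*$, $F$ and $\hat F$. For $\mu$, take $F_*=F=U$ and
$$\hat F(y)=\frac1N\sum_{i=0}^{N-1}\Big\langle y,\nabla U\Big(\frac{i+t}{N}\,y\Big)\Big\rangle,$$
with $t$ uniform on $[0,1]$ and $N=1+\lceil r|y|^2/\eta\rceil$.

In both cases $\hat F$ is unbiased for $F$ and within $\eta$ of $F_*$. Moreover $F_*(0)=0$, $|\nabla F_*(0)|\le M^C$, and $r^{-1}I\preceq\nabla^2F_*\preceq\Lambda I$ with $\Lambda=2r/\varepsilon^2$. The target $\rho\propto e^{-F}$ has Poincaré constant at most $2r$.

*The chain.* For $h\le1$, consider the Gibbs sampler for the pair $Y\sim\rho$, $Z\mid Y\sim N(Y,hI)$. For bounded $G$, Gaussian differentiation and Cauchy–Schwarz give
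$$|\nabla_y\mathbb E[G(Z)\mid Y=y]|^2\le h^{-1}\,\mathrm{Var}(G(Z)\mid Y=y).$$
By the Poincaré inequality, Lemma D.2 applies with $J=1+2r/h$.

Start from $Y\sim N(0,I/\Lambda)$. The quadratic upper and lower bounds on $F_*$ give
$$1+\chi^2\big(N(0,I/\Lambda)\,\|\,\rho\big)\le2(r\Lambda)^{d/2}e^{r|\nabla F_*(0)|^2}\le e^{M^C}.$$
Thus $M^C/h$ steps reach total variation error $\beta$. By Lemmas D.1 and D.2, there is a radius $R'=M^C$, independent of $h$, such that each iterate $Z$ satisfies $|Z|\le R'$ with probability at least $1-2\beta$.

*The conditional step.* Put $\ell=1+\sqrt d+\sqrt{2\log(1/\beta)}$. Choose $h=M^{-C}$ so that
$$\ell\sqrt h\,\sup_{|y|\le R'+\ell}|\nabla F_*(y)|\le\tfrac14 .$$
Fix $|z|\le R'$. The density of $Y$ given $Z=z$ is at most twice the density obtained with $F_*$ in place of $F$. The latter is $h^{-1}$-strongly log-concave, and its mode is within $h|\nabla F_*(z)|\le\sqrt h$ of $z$. Restricting to $|y-z|\le\ell\sqrt h$ therefore loses mass at most $2\beta$.

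To sample the restricted law, propose $y\sim N(z,hI)$ and reject it if it lies outside this ball. Inside the ball, $|\hat F(z)-\hat F(y)|\le1/2$. Lemma D.3 gives a variable in $[0,2]$ with mean $e^{F(z)-F(y)}$, and we accept with probability half its value. An accepted point has exactly the restricted law, and each trial succeeds with probability at least $1/8$.

Cap the number of trials, and the number of factors in Lemma D.3, at $O(\log(1/\beta))$. The whole procedure then calls $\hat F$ at most $M^C$ times, at points of norm at most $M^C$. Its total error is at most $M^C\beta$. ∎

**Lemma C.3.** *There is a simulable kernel $\hat g$ with $\mathbb E\hat g(x)=g(x)$ and $|\hat g(x)|\le12\eta$.*

*Proof.* Let $\tau=W(x)+\log(Z_0(x)/Z_0(o_x))$. Differentiating along the segment from $o_x$ to $x$ shows that $\tau=\mathbb ET$, where
$$T=\langle x,\nabla W(tx)+Y/\varepsilon\rangle,\qquad t\sim\mathrm{Unif}[0,1],\quad Y\sim P_0(tx,\cdot).$$
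Since $P_0\le2P$, the tail bound of Lemma D.1 gives a threshold $T_0=M^C$ with $\mathbb E[|T|\mathbf 1_{|T|>T_0}]\le\beta\eta$.

Let $\bar T$ be the average of $M^C$ independent copies of $T\mathbf 1_{|T|\le T_0}$. By Hoeffding's inequality, we can ensure
$$\mathbb P(|\bar T-\tau|>\eta)\le\beta\eta/(3T_0).$$
Replace $\bar T$ by $\tau$ on this event. Since $|\bar T-\tau|\le3T_0$, the result has mean within $2\beta\eta$ of $\tau$. Replacing it by $\tau+\eta$ or $\tau-\eta$ with a suitable probability, at most $2\beta$, makes the mean exactly $\tau$.

The resulting variable $\hat\tau$ lies within $\eta$ of $\tau$. It differs from $\bar T$ with probability at most $3\beta$, so it is simulable by Lemma C.2. Now $\hat f(x)-\hat\tau$ has mean $s(x)$ and absolute value at most $6\eta$. Apply Lemma D.3, with the number of factors capped as above in the simulation, and subtract $1$. ∎

### C.2 Control the mixing of the approximate chain

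**Lemma C.4.** *There are $R,K\le L^C$, chosen independently of $\eta$, with the following properties.*

1. *A $P_0$-chain started at $x_0$ or at an origin has norm greater than $R$, at any fixed time, with probability at most $\beta$.*
2. *For $|x|\le R$, we have $\|P_0^K(x,\cdot)-P_0^K(o_x,\cdot)\|_{L^1}\le\beta/2$.*

*Proof.* For bounded $G$, we have $\nabla PG(x)=\varepsilon^{-1}\mathrm{Cov}_\pi(G(Y),Y\mid X=x)$. Hence
$$|\nabla PG(x)|^2\le r\varepsilon^{-2}\,\mathrm{Var}_\pi(G(Y)\mid X=x).$$
The Poincaré inequality for $\mu$ and the law of total variance give
$$\mathrm{Var}_\pi G(Y)\le(1+r^2/\varepsilon^2)\,\mathbb E_\pi\mathrm{Var}_\pi(G(Y)\mid X).\tag{10}$$

The kernel $P_0$ is the Gibbs kernel of $\pi_0\propto e^{\langle x,y\rangle/\varepsilon-f_0(x)-f_0(y)}$, and $1/2\le d\pi_0/d\pi\le2$. The two variances in (10) are infima of mean squared errors, over constants and over functions of $X$ respectively. So (10) holds for $\pi_0$ with its constant multiplied by $4$.

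By the same density comparison and Lemma A.1, the law $P_0(x,\cdot)$ satisfies
$$\log(1+\chi^2)\le(2r/\varepsilon)^C(d+|x|^2)$$
relative to the corresponding marginal of $\pi_0$. Those marginals are bounded by $2\mu$ and $2\nu$. The second part of Lemma D.2 and the tail bound of Lemma D.1 now give $R$, which we take to be at least $|x_0|$. The first part of Lemma D.2 then gives $K$. ∎

### C.3 Proof of Theorem 4.2

Take $R$ and $K$ from Lemma C.4, and set
$$\gamma=\frac1{100K},\qquad\eta=\frac\gamma{100K}.$$

**An exact identity.** Substitute (6) into the telescoping identity
$$a=\sum_{k<K}(-P_0)^k(a+P_0a)+(-P_0)^Ka,$$
and subtract the value at $o_x$, where $a(o_x)=0$. Chains from $x$ and $o_x$ occupy the same copy at each time, so the terms that are constant on each copy cancel. We obtain
$$a(x)=\sum_{k<K}(-1)^k\big[P_0^kb(x)-P_0^kb(o_x)\big]+\varrho(x),\tag{11}$$
where $\varrho(x)=(-1)^K[P_0^Ka(x)-P_0^Ka(o_x)]$. By Lemma C.4, $|\varrho(x)|\le\beta\eta$ for $|x|\le R$.

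**An ideal estimator.** For the analysis, modify $\mathrm{Correct}$ in two ways.

- If $|x|>R$, it returns $a(x)$.
- Otherwise, with independent probability $\beta$, it adds $\varrho(x)/\beta$ to its output.

A call has at most $3/8$ children on average, so the recursion terminates almost surely. By induction on the finite recursion tree, every output has absolute value at most $\gamma$. Indeed $2\eta\le\gamma$, and
$$2K\big(12\eta+8(12\eta\gamma+\gamma^2)\big)+\eta\le\gamma .$$

Let $\bar a(x)$ be the mean output. It equals $a(x)$ for $|x|>R$. For $|x|\le R$, conditional independence of the recursive calls shows that $\bar a$ satisfies (11), with the same $\varrho$ and with $\bar a$ replacing $a$ in the definition of $b$. Since $|a|,|\bar a|\le\gamma$ and $|g|\le12\eta$,
$$\|\bar a-a\|_\infty\le2K(12\eta+2\gamma)\|\bar a-a\|_\infty\le\tfrac12\|\bar a-a\|_\infty .$$
Hence $\bar a=a$.

The ideal sampler therefore accepts a proposal $y$ with probability $(1+a(y))/2\ge1/4$. Its output has exactly the law $P(x_0,\cdot)$.

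**The implemented sampler.** Run Algorithm 2 with the simulations of $P_0$ and $\hat g$, and clip acceptance probabilities to $[0,1]$. Stop with an arbitrary output if a visited point has norm greater than $R$, or if the number of trials or the size of a recursion tree exceeds $C\log(1/\beta)$.

In the ideal proc, each cap is exceeded with probability at most $\beta$. This holds because the number of trials is geometric, and a subcritical branching process with bounded offspring has a total size with an exponential tail.

Condition on the choices of $k$, $\iota$ and the branching decisions, all of which are independent of the positions. Every point that can be visited is then the state of a $P_0$-chain after a fixed number of steps from $x_0$ or from an origin. Under the caps there are $O(K\log^2(1/\beta))$ such points. By Lemma C.4, the probability that some point leaves the ball, or that the second ideal modification is used, is at most $L^C\beta$.

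There are at most $L^C$ subroutine calls, each with $M\le L^C$. By coupling, the implemented sampler is within total variation distance $L^C\beta$ of $P(x_0,\cdot)$, and its cost is $L^{Cp}$. Choose
$$\beta=\Big(\frac{\varepsilon\delta}{2r(d+|x_0|)}\Big)^{C'}$$
for a sufficiently large universal $C'$. The error is then at most $\delta$, and the cost has the stated form.

To sample $\pi$, first draw $x_0$ within total variation distance $\delta/3$ of $\mu$ by Lemma C.2. Stop with an arbitrary output if $|x_0|>\sqrt{rd}+\sqrt{2r\log(3/\delta)}$, an event of $\mu$-probability at most $\delta/3$. Otherwise apply the conditional sampler with accuracy $\delta/3$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1** (standard; see [1]). *Let $Y$ have law $\rho\propto e^{-F}$, where $\nabla^2F\succeq\alpha I$ and $F$ is minimized at $y_*$. Then:*

1. *$\mathrm{Var}\,G(Y)\le\alpha^{-1}\mathbb E|\nabla G(Y)|^2$. In particular, $\mathrm{Cov}(Y)\preceq I/\alpha$.*
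2. *$\mathbb Ee^{\langle t,Y-\mathbb EY\rangle}\le e^{|t|^2/(2\alpha)}$.*
3. *$\mathbb E|Y-y_*|^2\le d/\alpha$, and $\mathbb P\big(\sqrt\alpha\,|Y-y_*|>\sqrt d+\sqrt{2u}\big)\le e^{-u}$ for $u\ge0$.*
4. *(Talagrand) $W_2^2(\rho',\rho)\le(2/\alpha)\,\mathrm{KL}(\rho'\|\rho)$ for every law $\rho'$.*
5. *(Holley–Stroock) Adding to $F$ a measurable function bounded by $\eta$ in absolute value multiplies the Poincaré constant by at most $e^{2\eta}$.*

**Lemma D.2.** *Suppose that $\mathrm{Var}\,G(Z)\le J\,\mathbb E\,\mathrm{Var}(G(Z)\mid Y)$ for all bounded $G$. Then each half-step of the Gibbs sampler for $(Y,Z)$ multiplies the $\chi^2$-divergence from the corresponding marginal by at most $1-1/J$. If $1+\chi^2\le e^H$ initially, then at every later time an event of stationary probability $u$ has probability at most $(e^Hu)^{1/2}$.*

*Proof.* By the law of total variance, the operator $G\mapsto\mathbb E[G(Z)\mid Y]$ has squared norm at most $1-1/J$ on centered square-integrable functions. The same holds for its adjoint. Densities relative to the marginals evolve by these two operators, which proves the first claim. The second follows from Cauchy–Schwarz. ∎

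**Lemma D.3.** *Let $T_1,T_2,\dots$ be i.i.d. with $|T_i|\le u\le1/2$. Let $N$ be independent of them, with $\mathbb P(N=k)=2^{-k}$ for $k\ge1$. Then*
$$1+\frac{2^N}{N!}\prod_{i=1}^NT_i$$
*has mean $e^{\mathbb ET_1}$ and lies in $[1-2u,1+2u]$.*

*Proof.* The mean is the exponential series, and $(2u)^N/N!\le2u$. ∎
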